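# An Exponentially Accurate Fast Bootstrap for Dependent Data with Many Moment Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** La Vecchia, Moor and Scaillet bound the error of their Fast Moving-average Bootstrap by $o_p(T^{-1/2})$, for a fixed number $r$ of moment conditions. We introduce a correction of the underlying studentized statistic that makes the error exponentially small and lets $r$ grow almost as fast as the sample size $T$. For exponentially mixing data whose moment indicators have tails of order $\exp(-cx^a)$, the relative error is at most $\exp\{-\epsilon_T(T^{1/2}/\log 2r)^{a/(1+a)}\}$, simultaneously at all confidence levels. Here $\epsilon_T$ may tend to zero arbitrarily slowly. No Cramér condition is needed. The corrected statistic is first-order equivalent to the infeasible statistic based on the true long-run covariance matrix, both for fixed $r$ and for $r\to\infty$ with $r=o(T)$. We prove that the exponent is optimal for fixed $r$, and that $r=o(T)$ is necessary for this equivalence.

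## 1. Introduction

Confidence regions for moment condition models lose accuracy when the data are serially dependent, and again when there are many moment conditions. Block resampling addresses the first problem; see Hall and Horowitz (1996), Andrews (2002), and Inoue and Shintani (2006). The Fast Moving-average Bootstrap (FMB) of La Vecchia, Moor and Scaillet (2020, henceforth LMS) avoids repeated estimation by resampling smoothed moment indicators and inverting a studentized statistic. Their main theorem concerns a signed statistic $\hat S$ and a quadratic statistic $\hat Q$. It bounds the Kolmogorov error of FMB by $o_p(T^{-1/2})$ plus two bandwidth terms. It assumes a fixed number $r$ of moment conditions, more than 24 moments, exponential mixing, and Cramér-type conditions.

In this paper, we improve that theorem in accuracy and in dimension. We replace $\hat S$ and $\hat Q$ by corrected statistics, computed in one pass through the data, and obtain three results.

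1. Under the assumptions of LMS, the error is $O(T^{-11})$ up to logarithms. If the moment indicators have exponential-type tails, it is exponentially small. For fixed $r$ and any $\epsilon_T\to0$, we get $\exp(-\epsilon_TT^{1/2})$ for bounded indicators and $\exp(-\epsilon_TT^{1/4})$ for the least squares indicators of a Gaussian autoregression.
2. The same bounds hold for growing $r$, with only a logarithmic loss in the exponent. The correction costs no first-order power as long as $r=o(T)$. By comparison, for i.i.d. Gaussian data, the chi-squared approximation of Hotelling's statistic already fails at first order when $r/T^{2/3}\to\infty$.
3. For fixed $r$, a test whose error exponent is of larger order has trivial local power. If $r$ is of order $T$, no statistic is first-order equivalent to the infeasible one.

The earlier refinements for general mixing data that we know of are polynomial in $T$ and keep $r$ fixed. Götze and Künsch (1996) obtain $O_p(T^{-3/4+\epsilon})$ for the block bootstrap, and Lee and Lai (2008) study its iteration. Zhang and Shao (2013) obtain refinements under fixed smoothing for Gaussian series. Jirak and Wu (2026) prove Berry–Esseen bounds of order $T^{-1/2}$ for studentized sums under much weaker conditions than ours. For growing dimension, Chang, Chen and Chen (2015) and Gupta and Seo (2023) develop first-order theory.

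Our construction borrows from testing by betting. Replicating a Gaussian probability by a sum that is linear in each new observation is the hedging argument of Shafer and Vovk (2001). Koning and van Meer (2025) study the associated martingale of conditional rejection probabilities. For a bounded mean, Romano and Wolf (2000) combine finite-sample validity with asymptotic efficiency. Waudby-Smith and Ramdas (2024), Voráček and Orabona (2025), Martinez-Taboada and Ramdas (2026), and the preprint *Leave-One-Out Testing by Betting* construct betting intervals, the last with an auxiliary uniform variable. These intervals rely on independence or on an exact conditional mean restriction. We have only an unconditional restriction on a dependent vector, and we control the entire null distribution. For large $r$, we delete the diagonal of the quadratic form, as Bai and Saranadasa (1996) and Chen and Qin (2010) do for independent data. Our first lower bound develops the contamination idea of Bahadur and Savage (1956).

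Section 2 describes the method. Section 3 lists the assumptions and states the theorems. Section 4 discusses computation, the removal of the auxiliary randomization, and the limits of the results. All proofs are in the appendix, and none uses the theorems of LMS.

## 2. Corrected FMB methodology

### 2.1. The univariate case

Let $\{X_t\}$ be a time series, and let $g_t(\beta)\in\mathbb R^r$, $t=1,\dots,T$, be moment indicators with $\mathbb E[g_t(\beta_0)]=0$. We fix a trial value $\beta$ and write $g_t=g_t(\beta)$. The notation covers any $r\le T$, although we first explain the idea for $r=1$.

The user chooses two integers, a bandwidth $B\ge3$ and a gap length $m$. We set
$$N=\lceil\log B\rceil,\qquad n=\lceil T/N\rceil,\qquad \ell=Bm,\qquad w=\ell/T,\qquad \tau=1/(4N^3).$$
The smoothed moment indicators are the moving averages $g_{T,t}=B^{-1/2}\sum_{s=0}^{B-1}g_{t-s}$. The first $n$ observations form a pilot sample. Let $\hat\Omega$ be the empirical covariance matrix of $g_{T,B},\dots,g_{T,n}$. We raise its eigenvalues below $1/N$ to $1/N$ and call the inverse of the resulting matrix $\hat P$.

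After the pilot, gaps of length $m$ alternate with blocks of length $\ell$, starting with a gap. This gives $K=\lfloor (T-n)/(\ell+m)\rfloor$ blocks $I_1,\dots,I_K$, with sums
$$G_j=T^{-1/2}\sum_{t\in I_j}g_t .$$

For $r=1$, let $\psi=\Phi$ be the standard normal distribution function. With $Z$ standard normal, define
$$v_i(s,x)=\mathbb P\Big[\tfrac{i-1}{N}<\psi(x+\sqrt s\,Z)\le\tfrac iN\Big],\qquad i=1,\dots,N.\tag{1}$$
Take for $x$ the studentized sum of the first $j$ blocks, and for $s$ the remaining variance $1-jw$. Then (1) describes $\psi$ of the final statistic when the unread data are replaced by a Gaussian draw. It is uniform at $j=0$, and it concentrates near the observed value at $j=K$.

Since $v_i$ solves the heat equation, its increments are nearly linear in $G_j$. We keep only the linear part. Its coefficient depends on data that precede $G_j$ by a gap, so its expectation at $\beta_0$ is almost zero, whatever the higher cumulants are. The algorithm adds a damping that keeps the resulting weights nonnegative.

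We write $[x]_\tau$ for the projection of $x$ on the centered Euclidean ball of radius $\tau$, and $\chi(x)=\min\{1,\max\{0,x\}\}$. In the univariate case, $L_j=\hat P^{1/2}$ and $s_j=1-jw$.

**Algorithm 1.**

1. Set $W_0=0$. For $j=1,\dots,K$, compute $Y_j=[L_jG_j]_\tau$ and $W_j=W_{j-1}+Y_j$.
2. Set $M_0(i)=1/N$ and
$$M_j(i)=M_{j-1}(i)+(1-1/N)\,\nabla v_i(s_{j-1},W_{j-1})^\top Y_j .$$
3. Compute the damping factors
$$\omega_j=\min\Big\{\chi\big(4N^2\min_{k<j}\min_iM_k(i)-1\big),\ \chi\big(N+1-\max_{k<j}\|W_k\|\big)\Big\}.$$
4. Set $\pi(i)=1/N+\sum_{j=1}^K\omega_j\{M_j(i)-M_{j-1}(i)\}$.
5. Let $\hat F$ be the distribution function on $[0,1]$ with density $N\pi(i)$ on $((i-1)/N,i/N]$. Return $\hat p=\inf\{x\in[0,1]:\hat F(x)\ge U\}$, where $U$ is uniform and independent of the data.

Appendix A.2 shows that $\pi$ is always a probability vector. We use the same $U$ for all $\beta$. The corrected signed statistic is $\hat S^c=\Phi^{-1}(\hat p)$.

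### 2.2. Over-identified case and many moment conditions

Let $F_r$ be the $\chi^2_r$ distribution function. Algorithm 1 has three versions. In each, $L_j$ is a $d\times r$ matrix, and $Z$ in (1) is standard normal in $\mathbb R^d$. We put $A_j=\sum_{k<j}G_k$.

| Version | Use | $d$ | $L_j$ | $s_j$ | $\psi(x)$ |
|---|---|---|---|---|---|
| S | $r=1$ | $1$ | $\hat P^{1/2}$ | $1-jw$ | $\Phi(x)$ |
| Q | $r$ fixed | $r$ | $\hat P^{1/2}$ | $1-jw$ | $F_r(x^\top x)$ |
| M | $r\to\infty$ | $1$ | $[(2/r)^{1/2}\hat PA_j]_{N^2}^\top$ | $1-j(j-1)w^2$ | $\Phi(x)$ |

In all versions, $1/N\le s_j\le1$. In version M, if no projection is active,
$$W_K=(2r)^{-1/2}\sum_{j\ne k}G_j^\top\hat PG_k .$$
Each new block enters through a single linear combination, which is why the dimension has so little effect on the accuracy.

In versions Q and M, the corrected quadratic statistic is $\hat Q^c=F_r^{-1}(\hat p)$.

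### 2.3. The bootstrap statistics

Let $\hat\beta$ be any estimator. As in FMB, we draw independently from the centered smoothed indicators evaluated at $\hat\beta$. We multiply each draw by an independent random sign. The first $n-B+1$ draws give $\hat\Omega^*$, and $K$ further draws, multiplied by $w^{1/2}$, give $G_1^*,\dots,G_K^*$. Algorithm 1 with a fresh uniform variable returns $p^*$. We set $S^*=\Phi^{-1}(p^*)$ and $Q^*=F_r^{-1}(p^*)$.

With $q^*_{1-\alpha}$ the bootstrap quantile of $Q^*$, the confidence region is
$$\mathcal C_{1-\alpha}=\{\beta:\hat Q^c(\beta)\le q^*_{1-\alpha}\}.$$
The bootstrap laws turn out to be exactly $\mathcal N(0,1)$ and $\chi^2_r$, so no replicate has to be drawn. The gain in accuracy comes entirely from the correction of the statistic.

## 3. Theory

The law of the data and $r\le T$ may depend on $T$. Positive constants $C,c$ may change between expressions but never depend on $T$ or $r$. Norms are Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. Let $\{\mathcal D_t\}$ be sigma-fields, let $\mathcal D_s^t$ be generated by $\mathcal D_s,\dots,\mathcal D_t$, and put
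$$\nu_p=\sup_t\sup_{\|u\|=1}\big(\mathbb E|u^\top g_t|^p\big)^{1/p}.$$

**Assumption 1.** $\mathbb E[g_t]=0$ for all $t$.

**Assumption 2.** $\nu_8\le C$.

**Assumption 3.** For all $t$ and $k\ge1$, there is a $\mathcal D_{t-k}^{t+k}$-measurable vector $g^\ddagger_{t,k}$ with $\sup_{\|u\|=1}\mathbb E|u^\top(g_t-g^\ddagger_{t,k})|\le Ce^{-ck}$.

**Assumption 4.** The strong mixing coefficient $\alpha_k$ between $\mathcal D_{-\infty}^t$ and $\mathcal D_{t+k}^\infty$, maximized over $t$, satisfies $\alpha_k\le Ce^{-ck}$.

**Assumption 5.** $\{g_t\}$ is stationary, and the smallest eigenvalue of $\Omega=\sum_{k\in\mathbb Z}\operatorname{Cov}(g_0,g_k)$ is at least $c$.

Assumptions 3 and 4 go back to Götze and Hipp (1983). For fixed $r$ and $\beta=\beta_0$, all five are contained in the setting of LMS. We do not use their two Cramér conditions, their Markov-type condition, or the identification of $\beta_0$.

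Throughout, the tuning parameters satisfy, for large $T$,
$$B\to\infty,\qquad B\le\log T,\qquad m/\log T\to\infty,\qquad B^2m\le T^{1/2}.\tag{2}$$

**Theorem 1.** *For every sample, $S^*\sim\mathcal N(0,1)$ and $Q^*\sim\chi_r^2$ under the bootstrap measure $\mathbb P^*$. Under Assumptions 1–4, for every Borel set $A$,*

*(i) in version S,* $\ \big|\mathbb P^*[S^*\in A]-\mathbb P[\hat S^c\in A]\big|\le\delta_T\,\mathbb P^*[S^*\in A]$;

*(ii) in versions Q and M,* $\ \big|\mathbb P^*[Q^*\in A]-\mathbb P[\hat Q^c\in A]\big|\le\delta_T\,\mathbb P^*[Q^*\in A]$.

*The nonrandom error $\delta_T$ satisfies the following bounds.*

*(a) Let $q\ge2$ be an even integer and $\nu_p\le C$ for some $p>q$. With $m=\lceil(\log T)^2\rceil$,*
$$\delta_T=O\big(T^{1-q/2}(\log T)^{4q}\big).$$

*(b) Let $a\in(0,\infty]$ and $\nu_p\le Cp^{1/a}$ for all $p\ge1$. Put $\gamma=a/(1+a)$, with $\gamma=1$ if $a=\infty$. Let $q$ be the largest even integer not exceeding $\{T^{1/2}/(B^4\log2r)\}^\gamma$, and take $m=\lceil Bq\log 2r\rceil$. For large $T$,*
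$$\delta_T\le\exp\Big\{-B^{-5}\Big(\frac{T^{1/2}}{\log 2r}\Big)^{\gamma}\Big\}.$$

Half-lines give the Kolmogorov distances considered by LMS. Their moment assumption permits $q=24$ in (a). The condition in (b) describes tails of order $\exp(-cx^a)$, and $a=\infty$ means bounded indicators. Since $B$ may diverge arbitrarily slowly, $B^{-5}$ can be made to exceed any prescribed $\epsilon_T\to0$. Since the error is relative,
$$\big|\mathbb P[\beta_0\notin\mathcal C_{1-\alpha}]-\alpha\big|\le\alpha\,\delta_T\qquad\text{for all }\alpha\in(0,1).$$

**Example.** Let $g_t(\beta_0)=z_t\varepsilon_t$, with $\mathbb E[z_t\varepsilon_t]=0$. Suppose that $(z_t,\varepsilon_t)$ is a centered stationary Gaussian VAR(1), whose coefficient matrix has norm at most $1-c$ and whose innovation covariance has norm at most $C$. Let $\mathcal D_t$ be generated by the innovation at time $t$. Assumption 4 is immediate, and truncating the moving-average representation gives Assumption 3. The Cauchy–Schwarz inequality gives $\nu_p\le Cp$. Hence (b) applies with $\gamma=1/2$, for any number $r\le T$ of instruments.

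Accuracy under the null is of no value without power, since $\hat p=U$ would be exact. The benchmark for power is given by the infeasible statistics
$$S^\circ=\Omega^{-1/2}T^{-1/2}\sum_{t=1}^Tg_t,\qquad Q^\circ=\|S^\circ\|^2 .$$
Put $p^\circ=\Phi(S^\circ)$ in version S, and $p^\circ=F_r(Q^\circ)$ in versions Q and M.

**Theorem 2.** *Let Assumptions 2–5 hold for $g_t=g_t(\beta_T)$, where $\beta_T$ is any sequence. In version M, assume also $B\le r\le T/B^2$. Then $\hat p-p^\circ\to0$ in probability.*

Theorem 2 does not use Assumption 1, so it covers the null, local alternatives, and fixed alternatives. Whenever $r\to\infty$ and $r=o(T)$, its extra condition holds if $B$ diverges slowly enough. Theorems 1 and 2 then apply to the same procedure. For fixed $r$ and $T^{1/2}\mathbb E[g_t]$ bounded, we get $\hat S^c-S^\circ=o_p(1)$ and $\hat Q^c-Q^\circ=o_p(1)$. The corrected statistics thus agree to first order with any consistently studentized ones.

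We now turn to optimality. Let $\mathcal P_a$ be the class of stationary real sequences with mean zero, strong mixing coefficients at most $e^{-k}$, long-run variance at least $1/4$, and $\nu_p\le2p^{1/a}$ for all $p\ge1$. Let $P_{h,T}$ be the law of i.i.d. variables with density $(1+3hT^{-1/2}x)/2$ on $[-1,1]$. Their mean is $hT^{-1/2}$.

**Theorem 3.** *(i) Let $\varphi_T:\mathbb R^T\to[0,1]$ be any tests, fix $\alpha\in(0,1)$, and put $e_T=\sup_{P\in\mathcal P_a}|\mathbb E_P\varphi_T-\alpha|$. If $T^{-\gamma/2}\log(1/e_T)\to\infty$, then $\mathbb E_{P_{h,T}}\varphi_T\to\alpha$ for every real $h$.*

*(ii) Suppose $\liminf r/T>0$. No statistic $\hat p$, randomized or not, satisfies $\hat p-F_r(Q^\circ)\to0$ in probability along every sequence of i.i.d. $\mathcal N(0,\Omega)$ laws with the spectrum of $\Omega$ in $[1/5,5]$.*

Part (i) extends to any fixed $r$ by appending independent coordinates. For fixed $r$, the error $\exp(-\epsilon_TT^{\gamma/2})$ is therefore attainable with full local power for every $\epsilon_T\to0$, and it forces trivial local power for every $\epsilon_T\to\infty$. Part (ii) shows that the range $r=o(T)$ in Theorem 2 cannot be enlarged.

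## 4. Implementation aspects

### 4.1. Computation

The gradients in Step 2 are explicit. In versions S and M, with $z_i=\Phi^{-1}(i/N)$ and $\phi=\Phi'$,
$$\nabla v_i(s,x)=s^{-1/2}\big\{\phi\big((z_{i-1}-x)/\sqrt s\big)-\phi\big((z_i-x)/\sqrt s\big)\big\}.$$
In version Q, let $c_i=F_r^{-1}(i/N)$, and let $f$ be the $\chi^2_{r+2}$ density with noncentrality $\|x\|^2/s$. Then
$$\nabla v_i(s,x)=(2x/s)\{f(c_{i-1}/s)-f(c_i/s)\}.$$
One evaluation of $\hat p(\beta)$ takes $O(Tr^2)$ arithmetic operations and $O(KN)$ density evaluations.

### 4.2. Removing the auxiliary variable

The accuracy does not depend on external randomization, because $U$ can be extracted from the data by the device of von Neumann (1951).

Suppose that $\{X_t\}$ is stationary, that Assumption 4 holds with $\mathcal D_t=\sigma(X_t)$, and that $g_t$ is a function of $X_{t-v},\dots,X_t$ for a fixed $v$. Take a set $E$ with $\varpi=\mathbb P[X_t\in E]\in[c,1-c]$. Put $k=\lfloor m/\sqrt B\rfloor$ and $b_i=\mathbb 1\{X_{im}\in E\}$ for $i\le2k$. Among the pairs $(b_1,b_2),(b_3,b_4),\dots$, keep those with unequal entries. Use their first entries as the successive binary digits of $U$. Finally, start the pilot sample at time $(2k+1)m+v$.

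**Proposition 4.** *For this nonrandomized procedure, Theorem 2 remains true. Under Assumptions 1–4, $\sup_{x\in[0,1]}|\mathbb P[\hat p\le x]-x|$ obeys the bounds (a) and (b) of Theorem 1.*

### 4.3. Limits of the results

The theorems concern the corrected statistics. They say nothing new about the uncorrected $\hat S$ and $\hat Q$. We chose $N$ and $\tau$ to keep the proofs short, and we make no claim about performance in moderate samples. As with other inverted tests, the regions need not be connected. Finally, we prove optimality of the error exponent only for fixed $r$.

## Appendix: Proofs

Appendix A.1 collects moment and decoupling bounds. Appendix A.2 derives the laws of the original and bootstrap statistics and proves Theorem 1. Appendices A.3, A.4 and A.5 prove Theorem 2, Theorem 3 and Proposition 4.

We write $\eta$ for any quantity bounded by $T^Ce^{-cm}$. By (2), it is eventually smaller than every negative power of $T$.

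### A.1. Preliminary bounds

We use two classical inequalities. Let $\xi,\xi'$ be measurable with respect to sigma-fields $\mathcal G,\mathcal F$ whose strong mixing coefficient is $\alpha$. For $p>1$ and $1/p+1/p'<1$,
$$\mathbb E\big|\mathbb E[\xi\mid\mathcal F]-\mathbb E\xi\big|\le6\alpha^{1-1/p}\|\xi\|_{L^p},\qquad|\operatorname{Cov}(\xi,\xi')|\le12\alpha^{1-1/p-1/p'}\|\xi\|_{L^p}\|\xi'\|_{L^{p'}};\tag{3}$$
see McLeish (1975, Lemma 2.1) and Davydov (1968).

We may take $g^\ddagger_{t,k}=\mathbb E[g_t\mid\mathcal D_{t-k}^{t+k}]$, which at most doubles the error in Assumption 3. These vectors inherit the moment bounds of $g_t$. Interpolating between $L^1$ and $L^8$ shows that Assumption 3 also holds in $L^4$. Put $\xi_t=g_t-\mathbb Eg_t$.

**Lemma 5.** *Let Assumptions 2–4 hold.*

*(i) For $k\in\{2,4\}$ and unit vectors $u_i$, the joint cumulant of $u_1^\top\xi_{t_1},\dots,u_k^\top\xi_{t_k}$ is bounded in absolute value by $C\exp\{-c(\max t_i-\min t_i)\}$. Hence $\mathbb E(\sum_tb_tu^\top\xi_t)^4\le C(\sum_tb_t^2)^2$ for unit $u$ and real $b_t$.*

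*(ii) For a matrix $P$ of rank $\rho$ and real $c_{st}$, $s,t\le T$,*
$$\operatorname{Var}\Big(\sum_{s,t}c_{st}\,\xi_s^\top P\xi_t\Big)\le C\|P\|^2\Big(\rho\sum_{s,t}c_{st}^2+\rho^2T\max_{s,t}c_{st}^2\Big).$$

**Proof.** (i) Split the ordered times at their largest gap $D$, which is at least a third of their range. Replace each vector by its approximation of radius $\lfloor D/3\rfloor$. By Hölder's inequality, this changes the cumulant by $O(e^{-cD})$. By (3) and Assumption 2, every mixed moment of the approximations factorizes across the gap up to $O(e^{-cD})$. The cumulant vanishes under exact factorization. The fourth moment bound follows by summing the second and fourth cumulants.

(ii) Expand the variance into products of covariances and fourth cumulants. The products are traces, bounded by $C\rho\|P\|^2e^{-c|s-s'|-c|t-t'|}$ or by the same expression with $s'$ and $t'$ exchanged. They give the first term. A singular value decomposition of $P$ writes each cumulant term as a sum of $\rho^2$ cumulants covered by (i). They give the second term. ∎

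Call a function $F$ of $g=(g_1,\dots,g_T)$ *regular* if, on every ball $\{\|g\|\le R\}$, both its norm and its Lipschitz constant are at most $(T+R)^C$. Call it *bounded* if its norm never exceeds $T^C$. Regularity is preserved by a product, by composition with a $T^C$-Lipschitz map, and by a sum, maximum or minimum of at most $T^C$ terms.

The functions in (1) satisfy
$$\partial_sv_i=\tfrac12\operatorname{tr}\nabla^2v_i,\qquad\|\nabla^kv_i(s,x)\|_F\le\sqrt{k!}\,s^{-k/2}.\tag{4}$$
The bound follows by differentiating the Gaussian density and applying Bessel's inequality for Hermite polynomials. Also, for symmetric matrices and a Lipschitz function $f$, expansion in the two eigenbases gives
$$\|f(A)-f(A')\|_F\le\operatorname{Lip}(f)\,\|A-A'\|_F.\tag{5}$$

It follows that $\hat P$, $L_j$, $\omega_j$ and the derivatives of $v_i$ at $(s_{j-1},W_{j-1})$ are bounded and regular. Indeed, $L_j$ does not involve $W$, and neither $W$ nor $M$ involves $\omega$. Each quantity is therefore built with a number of nested operations that does not grow with $T$. Each depends only on observations before the gap that precedes block $j$.

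Put $k_0=\lfloor m/3\rfloor$, $g^\ddagger=(g^\ddagger_{t,k_0})_{t\le T}$ and $\mathcal F_t=\mathcal D_{-\infty}^{t+k_0}$.

**Lemma 6.** *Let Assumptions 2–4 hold. Let $F$ be a bounded regular function of $g_1,\dots,g_t$. Let $\Pi$ be a product of at most four coordinates of vectors $\xi_s$ with $s\ge t+m$.*

*(i) $\|F(g)-F(g^\ddagger)\|_{L^2}\le\eta$ and $|\mathbb E[F\Pi]-\mathbb EF\,\mathbb E\Pi|\le\eta$.*

*(ii) For $j\le K$, let $D_j$ be a scalar or vector sum of at most $T^C$ terms $F(\Pi-\mathbb E\Pi)$, where $\Pi$ involves block $j$ and $F$ involves only the pilot and earlier blocks. Then, for $J\le K$,*
$$\mathbb E\max_{k\le J}\Big\|\sum_{j\le k}D_j\Big\|\le2\Big(\sum_{j\le J}\mathbb E\|D_j\|^2\Big)^{1/2}+\eta .$$

**Proof.** (i) We have $\mathbb E\|g-g^\ddagger\|\le T^Ce^{-c_1m}$ for some $c_1>0$, and $\mathbb E(\|g\|+\|g^\ddagger\|)\le T^C$. Take $c_2>0$ small. By Markov's inequality, outside an event of probability $\eta$,
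$$\|g-g^\ddagger\|\le e^{-c_1m/2},\qquad\|g\|+\|g^\ddagger\|\le e^{c_2m}.$$
Regularity where these inequalities hold, and boundedness elsewhere, give the first claim.

By Hölder's inequality, $F\Pi$ is then within $\eta$ in $L^1$ of $F(g^\ddagger)\Pi(g^\ddagger)$. The first factor is $\mathcal F_t$-measurable, and the second is $\mathcal D_{t+m-k_0}^\infty$-measurable. Thus (3) with $p=2$ gives
$$\mathbb E\big|\mathbb E[F(\Pi-\mathbb E\Pi)\mid\mathcal F_t]\big|\le\eta,$$
which implies the second claim.

(ii) Let $\mathcal G_j$ be $\mathcal F_t$ at the end of block $j$, and at the end of the pilot for $j=0$. By the preceding argument, $D_j$ is within $\eta$ in $L^1$ of $\mathbb E[D_j\mid\mathcal G_j]-\mathbb E[D_j\mid\mathcal G_{j-1}]$. Apply Doob's $L^2$ inequality to these martingale differences. ∎

### A.2. Laws of the original and bootstrap statistics

**Proof of Theorem 1.**

*The weights form a probability vector.* The sequence $\omega_j$ is nonincreasing, with $\omega_1=1$. Setting $\omega_{K+1}=0$ and summing by parts,
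$$\pi=\sum_{j=1}^K(\omega_j-\omega_{j+1})M_j.\tag{6}$$
This is a convex combination. Each $M_j$ sums to one, because $\sum_iv_i=1$. If $\omega_j>0$, then $\min_iM_{j-1}(i)>1/(4N^2)$. By (4),
$$|M_j(i)-M_{j-1}(i)|\le N^{1/2}\tau\le1/(4N^2).$$
Hence every $M_j$ with positive weight in (6) is nonnegative.

*The density of $\hat p$.* On the $i$th cell, $\hat p$ has density $N\,\mathbb E\pi(i)$. We can write
$$\pi(i)-\frac1N=\sum_{j=1}^KH_j^\top Y_j,\qquad H_j=(1-1/N)\,\omega_j\nabla v_i(s_{j-1},W_{j-1}),\qquad\|H_j\|\le N^{1/2}.\tag{7}$$

*The bootstrap law.* Under $\mathbb P^*$, the vector $G_j^*$ is symmetric and independent of $(H_j^*,L_j^*)$. The projection $[\cdot]_\tau$ is odd, so each term in (7) has bootstrap mean zero. Thus $p^*$ is exactly uniform. Statements (i) and (ii) follow with
$$\delta_T=\max_i|N\,\mathbb E\pi(i)-1|.$$

*A general bound on $\delta_T$.* By Assumption 1 and Lemma 6(i), $\sum_j|\mathbb E[H_j^\top L_jG_j]|\le\eta$. It remains to control the projection in $Y_j$.

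Write the rows of $L_j$ as $N^2u_{jb}^\top$, $b\le d$, where $\|u_{jb}\|\le1$. Put $\Lambda=\tau T^{1/2}/(dN^2\ell)$. Then
$$\|Y_j-L_jG_j\|=(\|L_jG_j\|-\tau)_+\le N^2T^{-1/2}\sum_{b\le d}\sum_{t\in I_j}\big(|u_{jb}^\top g_t|-\Lambda\big)_+ .$$
Fix a term. By Lemma 6(i), replacing $u_{jb}$ by $u=u_{jb}(g^\ddagger)$ and $g_t$ by $g_t^\ddagger$ changes its expectation by at most $\eta$.

For even $q$, we have $(|x|-\Lambda)_+\le\Lambda^{1-q}x^q$. Expand $(u^\top g^\ddagger_t)^q$ into $r^q$ terms. In each, the factor coming from $u$ is $\mathcal F_{t-m}$-measurable and bounded by one. The factor coming from $g_t^\ddagger$ has $L^{p/q}$ norm at most $\nu_p^q$. By (3), the expectation factorizes up to $6\alpha_{k_0}^{1-q/p}\nu_p^q$. The factorized terms add up to the $q$th moment computed with $u$ independent of $g_t^\ddagger$, which is at most $\nu_p^q$.

Consequently, for every even $q$ and every $p>q$,
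$$\delta_T\le\eta+dN^{7/2}T^{1/2}\,\Lambda^{1-q}\nu_p^q\big(1+6r^q\alpha_{k_0}^{1-q/p}\big),\qquad\Lambda=\frac{T^{1/2}}{4dN^5Bm}.\tag{8}$$
Here $\eta$ does not depend on $p$ or $q$, and $d$ is bounded in all three versions.

*Case (a).* We have $r^q\alpha_{k_0}^{1-q/p}\to0$, and $\Lambda\ge T^{1/2}/(\log T)^4$ for large $T$. The claim follows from (8).

*Case (b).* The stated $m$ satisfies (2), and $q/\log T\to\infty$. Take $p=2q$. Since $m\ge Bq\log2r$ and $B\to\infty$, eventually $r^q\alpha_{k_0}^{1/2}\le1$ and $\eta\le e^{-2q}$. Moreover, $T^{1/2}\ge B^4q^{1/\gamma}\log2r$ and $1/\gamma-1=1/a$, so
$$\Lambda\ge\frac{B^2}{8dN^5}\,q^{1/a}.$$
Hence $\nu_{2q}/\Lambda\le e^{-2}$ for large $T$. As $\Lambda\le T^{1/2}$, (8) gives $\delta_T\le T^2e^{-2q}\le e^{-q}$. Finally, $q\ge B^{-4}(T^{1/2}/\log2r)^\gamma-2$. ∎

### A.3. First-order equivalence

**Proof of Theorem 2.** We write $\varrho$ for any deterministic quantity of order $O(B^{-c})$, and call a random variable *negligible* if it is $O_p(\varrho)$. Multiplication by a fixed power of $N$ preserves both properties.

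Put $\theta=T^{1/2}\mathbb Eg_t$ and $G_j=\zeta_j+w\theta$. By Lemma 5, Assumption 2 and (2),
$$\operatorname{Var}\zeta_j=w\Sigma,\qquad\|\Sigma-\Omega\|\le C/\ell,\qquad\|\Omega\|\le C,\qquad w\|\theta\|\le C/B,\qquad s_K=O(1/N).$$
In versions S and Q, define $h=\Omega^{-1/2}\theta$ and $W^\circ=S^\circ$. In version M, define
$$h=\frac{\theta^\top\Omega^{-1}\theta}{\sqrt{2r}},\qquad W^\circ=\frac{Q^\circ-r}{\sqrt{2r}}.$$
In all cases $\psi(W^\circ)-p^\circ\to0$; in version M, this is the central limit theorem for $F_r$. It suffices to prove that $\hat p-\psi(W^\circ)\to0$.

*Step 1: the weighting matrix.* Put $\Delta=\hat P-\Omega^{-1}$. We claim that, for deterministic $x$,
$$\mathbb E\|\Delta x\|^2\le\varrho\|x\|^2,\qquad\text{and hence}\qquad\mathbb E\|\Delta\|_F^2\le\varrho r.\tag{9}$$

First center the smoothed indicators at their true mean. The resulting estimator has bias $O(1/B)$ in spectral norm. For unit $x$, each coordinate of its product with $x$ is a quadratic form of rank one. Its coefficients are $O(1/n)$ and are supported on $s,t\le n$, $|s-t|<B$. By Lemma 5(ii), its variance is $O(N^2B/T)$. By Lemma 5(i), empirical centering contributes $O(rB^2/n^2)$ to the total mean square. Since $rB^2\le T$,
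$$\mathbb E\|(\hat\Omega-\Omega)x\|^2\le\varrho\|x\|^2.\tag{10}$$

Let $\Theta$ be the projector on the eigenspaces of $\hat\Omega$ with eigenvalues below $1/N$. Put $y=\Omega^{-1}x$. Then
$$\Delta x=\hat P(\Omega-\hat\Omega)y-(I-\hat P\hat\Omega)y .$$
Since $\hat\Omega$ is positive semidefinite, $\|\Delta x\|\le N\|(\hat\Omega-\Omega)y\|+\|\Theta y\|$. When $1/N$ is below half the smallest eigenvalue of $\Omega$, differentiating $e^{s\hat\Omega}\Theta e^{-s\Omega}$ in $s$ gives
$$\Theta y=\int_0^\infty e^{s\hat\Omega}\Theta\,(\Omega-\hat\Omega)\,e^{-s\Omega}y\,ds .$$
Here $\|e^{s\hat\Omega}\Theta\|\le e^{s/N}$, and $e^{-s\Omega}y$ is deterministic. Minkowski's inequality and (10) prove (9).

For fixed $r$, (5) and (10) also give
$$\mathbb E\|\hat P^{1/2}-\Omega^{-1/2}\|^2\le\varrho.\tag{11}$$

*Step 2: variance and drift of the increments.* Let $J$ be the first $j$ with $(1-s_j)\|h\|\ge2N$, and let $J=K$ if there is none. Write $\sigma_j=s_{j-1}-s_j$. For large $T$,
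$$(1-s_J)\|h\|\le6N,\qquad\max_{j\le J}\sigma_j\|h\|\le\varrho.\tag{12}$$
In versions S and Q, this follows from $w\|h\|\le C/B$. In version M, we have $(1-s_2)h\le C/B^2$ and $1-s_j\le3(1-s_{j-1})$ for $j\ge3$, which gives the first bound. With $t_j=(j-1)w$, we have $\sigma_j=2wt_j$ and $t_j^2h\le6N$ for $j\le J$. Thus $\sigma_jh\le2\sqrt{6N}\,w\sqrt h\le\varrho$.

Let $\tilde L_j$ be $L_j$ without the projection $[\cdot]_{N^2}$, and put $b_j=w\tilde L_j\theta$. We claim that
$$\sum_{j\le J}\mathbb E\|w\tilde L_j\Sigma\tilde L_j^\top-\sigma_jI\|\le\varrho,\qquad\sum_{j\le J}\mathbb E\|b_j-\sigma_jh\|\le\varrho,\qquad\mathbb P[\tilde L_j=L_j\ \text{for all }j\le J]\to1.\tag{13}$$
In versions S and Q, this follows from (11) and (12).

In version M, write $A_j=A_j^0+t_j\theta$. Then $\operatorname{Var}A_j^0=t_j\Sigma+O(\eta)$, and $t_j^2\|\theta\|^2\le CN\sqrt r$ for $j\le J$. We have
$$\hat PA_j=\Omega^{-1}A_j^0+\Delta A_j^0+t_j\hat P\theta .$$
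By Lemma 6(i) and (9), $\mathbb E\|\Delta A_j^0\|^2\le C\,\mathbb E\|\Delta\|_F^2+\eta\le\varrho r$. Since $r\ge B$, also $\|t_j\hat P\theta\|^2\le CN^3\sqrt r\le\varrho r$. By Lemma 5, $A_j^{0\top}\Omega^{-1}A_j^0$ has mean $rt_j+O(r/\ell)$ and variance $O(r)$. Therefore
$$\mathbb E\big|r^{-1}A_j^\top\hat P\Sigma\hat PA_j-t_j\big|\le\varrho .$$
Multiplying by $2w$ and summing gives the first claim in (13).

For the second claim,
$$b_j-\sigma_jh=w(2/r)^{1/2}\big(A_j^{0\top}\hat P\theta+t_j\theta^\top\Delta\theta\big).$$
We have $A_1^0=0$, and Lemma 6(i) gives $\mathbb E|A_j^{0\top}\hat P\theta|\le CN\|\theta\|+\eta$. These terms contribute at most $CNt_J\|\theta\|/\sqrt r+\eta\le\varrho$. By (9), $\mathbb E|\theta^\top\Delta\theta|\le\varrho\|\theta\|^2$, so the other terms contribute at most $\varrho(1-s_J)h\le\varrho$.

For the third claim, Lemma 6(ii) gives $\mathbb E\max_j\|A_j^0\|\le C\sqrt r$. Hence $\max_{j\le J}\|\tilde L_j\|=O_p(N)$, which is $o_p(N^2)$.

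*Step 3: the path $W_j$.* Put $Y_j^0=L_j\zeta_j$ and $V_j=wL_j\Sigma L_j^\top$. By Lemmas 5 and 6,
$$\mathbb E\|Y_j^0\|^4\le CN^8w^2,\qquad\mathbb E\|Y_j^0\|^2\le\mathbb E\operatorname{tr}V_j+\eta .$$
The projection only shrinks $\tilde L_j$, so (13) gives $\sum_{j\le J}\mathbb E\|Y_j^0\|^2\le C$. The fourth moment bound makes $\max_j\|Y_j^0\|$ negligible. By (12) and (13), $\sum_{j\le J}\|b_j\|^2$ is negligible.

Consequently, with probability tending to one, no projection is active for $j\le J$, and $Y_j=Y_j^0+b_j$. Lemma 6(ii) and (13) then give
$$\max_{j\le J}\|W_j-(1-s_j)h\|=O_p(1).\tag{14}$$

*Step 4: the weights follow $v_i$.* Put $\Gamma_j=\nabla^2v_i(s_{j-1},W_{j-1})$. Since $\sigma_j\le2w$, Taylor's formula and (4) give
$$\begin{aligned}&v_i(s_j,W_j)-v_i(s_{j-1},W_{j-1})-\nabla v_i(s_{j-1},W_{j-1})^\top Y_j\\&\qquad=\tfrac12\operatorname{tr}\{\Gamma_j(Y_jY_j^\top-\sigma_jI)\}+O\big(N^2(\|Y_j\|^3+w^{3/2})\big).\end{aligned}$$
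By Step 3, the remainders have a negligible sum over $j\le J$. Decompose
$$Y_jY_j^\top-\sigma_jI=(Y_jY_j^\top-Y_j^0Y_j^{0\top})+(V_j-\sigma_jI)+(Y_j^0Y_j^{0\top}-V_j).$$
The norms of the first terms have a negligible sum, by Step 3 and the Cauchy–Schwarz inequality. So do those of the second terms, by (13). For the third terms, apply Lemma 6(ii) to
$$D_j=\operatorname{tr}\{\Gamma_j(Y_j^0Y_j^{0\top}-V_j)\},\qquad\sum_j\mathbb ED_j^2\le CN^{10}w .$$
Their partial sums are uniformly negligible, even after summing over the $N$ cells.

Since $v_i(1,0)=1/N$, we conclude that, with probability tending to one,
$$\max_{j\le J}\max_i\big|M_j(i)-N^{-2}-(1-1/N)\,v_i(s_j,W_j)\big|\le\frac1{2N^2}.\tag{15}$$
On this event, the first entry of the minimum defining $\omega_j$ equals one for $j\le\min(J+1,K)$. If $J<K$, then (14) gives $\omega_{J+1}=0$ with probability tending to one. Thus (6) involves only indices $j\le J$ such that
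$$j=K\qquad\text{or}\qquad\max_{k\le j}\|W_k\|>N.\tag{16}$$

By (15), $\sum_i|M_j(i)-v_i(s_j,W_j)|\le3/N$ for these indices. Given the data, draw $j$ with the weights in (6). We can then couple $\hat p$ with $\psi(W_j+\sqrt{s_j}Z)$ so that they differ by at most $1/N$, except with probability $3/N$. By passing to subsequences, it remains to treat two cases.

*Step 5: the case $\|h\|>\sqrt N$.* By (14) and (16), with probability tending to one, every index of positive weight has $(1-s_j)\|h\|\ge\sqrt N/2$. Also $W_j+\sqrt{s_j}Z=(1-s_j)h+O_p(1)$. By Lemma 5, $W^\circ=h+O_p(1+\|h\|^{1/2})$. Both vectors diverge in the direction of $h$. Their images under $\psi$ therefore approach the same endpoint of $[0,1]$.

*Step 6: the case $\|h\|\le\sqrt N$.* Now $J=K$, and by (14) and (16), $\pi=M_K$ with probability tending to one. Since $s_K\to0$ and $\psi$ is uniformly continuous, it suffices to show that $W_K-W^\circ=o_p(1)$.

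In versions S and Q, (11) allows us to replace $\hat P^{1/2}$ by $\Omega^{-1/2}$. The $s_KT$ observations outside the blocks contribute to $W^\circ$ a vector with mean $s_Kh\to0$ and variance $O(s_K)$.

In version M, replacing $\hat P$ by $\Omega^{-1}$ changes $W_K$ by
$$\Big(\frac2r\Big)^{1/2}\sum_{k<j}\zeta_k^\top\Delta\zeta_j+\Big(\frac2r\Big)^{1/2}(K-1)w\,\theta^\top\Delta\sum_j\zeta_j+(1-s_K)\frac{\theta^\top\Delta\theta}{\sqrt{2r}}.$$
Lemma 6(i) lets us compute second moments as if $\Delta$ were independent of the blocks, up to $\eta$. By Lemma 5(i), covariances and fourth cumulants involving distinct blocks are $O(\eta)$. The first term therefore has second moment at most $C\,\mathbb E\|\Delta\|_F^2/r+\eta$. The second has second moment at most $C\,\mathbb E\|\Delta\theta\|^2/r+\eta$. By (9) and $\|\theta\|^2\le C\sqrt{Nr}$, all three terms are negligible.

Let $\mathcal R$ be the set of ordered pairs $(s,t)$ other than those lying in two distinct blocks. It has $s_KT^2$ elements. The remaining difference from $W^\circ$ is
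$$(2r)^{-1/2}\Big(T^{-1}\sum_{(s,t)\in\mathcal R}g_s^\top\Omega^{-1}g_t-r\Big).$$
The sum of $T^{-1}\mathbb E[\xi_s^\top\Omega^{-1}\xi_t]$ over all pairs is $r+O(r/T)$, and the pairs outside $\mathcal R$ contribute $O(\eta)$. The mean of the display is therefore $s_Kh+o(1)\to0$. By Lemma 5, its part that is quadratic in $\xi$ has variance $O(s_K+r/T)$, and its linear part has variance $O(\|\theta\|^2/r)$. Both tend to zero. ∎

### A.4. Lower bounds

**Proof of Theorem 3(i).** The case $h=0$ is immediate. We take $h>0$; for $h<0$, reverse the signs in the construction.

*A family of null laws.* Fix $A>0$. Put $\kappa=\lceil(AT^{1/2})^\gamma\rceil$ and $b=AT^{1/2}/\kappa$, so that $b\le\kappa^{1/a}$. Let $\epsilon_t$ be i.i.d. Bernoulli variables with mean $u/T$. Independently, let $\xi_t$ be i.i.d. with density $(1+3\vartheta(u)x)/2$ on $[-1,1]$, where
$$\vartheta(u)=b\{1-(1-u/T)^\kappa\}.$$
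The process
$$g_t=\xi_t-b\max_{0\le k<\kappa}\epsilon_{t-k}$$
is stationary with mean zero. For large $T$, it belongs to $\mathcal P_a$ whenever $0\le u\le u_T:=e^{-\kappa/\gamma}/2$, for three reasons.

- Its long-run variance is at least $\operatorname{Var}\xi_t\ge1/4$.
- Its moments satisfy $\nu_p\le1+(\kappa e^{-\kappa/p})^{1/a}\le2p^{1/a}$.
- Its mixing coefficients vanish at lags $k\ge\kappa$. For smaller lags, set $\epsilon_t=0$ for $t\le0$ in the definition of the future. This makes the future independent of the past and changes it with probability at most $\kappa u/T$. The coefficient is thus at most $2\kappa u/T\le e^{-\kappa}$.

*Analytic continuation.* Let $f_T(u)$ be the expectation of $\varphi_T-\alpha$ under this law. Write it as a sum over the $T+\kappa-1$ relevant Bernoulli variables, and an integral of $\prod_t(1+3\vartheta(u)\xi_t)$ against the uniform law. This shows that $f_T$ is a polynomial in $u$.

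For complex $u$, we have $|\vartheta(u)|\le A|u|e^{|u|}T^{-1/2}$. Under the uniform law, $\mathbb E|1+3\vartheta\xi_t|^2=1+3|\vartheta|^2$. Hence
$$|f_T(u)|\le1+(1+2|u|/T)^{2T}\big(1+3|\vartheta(u)|^2\big)^{T/2}.$$
This is bounded on every disc, uniformly in $T$.

Write $f_T(u)=\sum_kc_{T,k}u^k$ and fix $k$. By Cauchy's estimates, the Taylor polynomial of degree $k$ is bounded on $[0,u_T]$ by $e_T+O(u_T^{k+1})$. Norms on polynomials of degree $k$ are equivalent, so
$$|c_{T,k}|=O\big(e_Tu_T^{-k}+u_T\big).$$
This tends to zero, because $\log(1/u_T)=O(T^{\gamma/2})$. Cauchy's estimates and dominated convergence now give $f_T\to0$ uniformly on compact sets.

*Conclusion.* Choose $u'_T\to h/A$ with $\vartheta(u'_T)=hT^{-1/2}$. At this value, all relevant $\epsilon_t$ vanish with probability at least $1-2u'_T$, and in that case the sample has law $P_{h,T}$. Therefore
$$\limsup_T|\mathbb E_{P_{h,T}}\varphi_T-\alpha|\le\limsup_T\{|f_T(u'_T)|+2u'_T\}=2h/A .$$
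Let $A\to\infty$. ∎

**Proof of Theorem 3(ii).** Suppose such a $\hat p$ exists. The convergence is then uniform over the stated laws.

Draw $\Omega^{-1}$ from the Wishart law with $4r$ degrees of freedom and scale $I/(4r)$. The singular values of a standard Gaussian $4r\times r$ matrix lie in $[\sqrt r-x,\,3\sqrt r+x]$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Hence the spectrum of $\Omega$ lies in $[1/5,5]$ with probability tending to one. Under this mixture, $Q^\circ\sim\chi_r^2$, and our supposition gives
$$F_r^{-1}(\hat p)-Q^\circ=o_p(\sqrt r).\tag{17}$$

Given the data, $\Omega^{-1}$ is Wishart with $D=4r+T$ degrees of freedom and scale $(4rI+\sum_tg_tg_t^\top)^{-1}$. Thus $Q^\circ=\lambda Y$, where $\lambda$ is a function of the data and $Y\sim\chi^2_D$ is independent of the data. Since $Q^\circ/r\to1$ and $Y/D\to1$, we have $\lambda D/r\to1$ in probability.

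The density of $Y$ is at most $CD^{-1/2}$, and $D\le Cr$. On the event $\lambda\ge r/(2D)$, the conditional probability that $Q^\circ$ falls in a given interval of length $2\epsilon\sqrt r$ is therefore at most $C\epsilon$. For small $\epsilon$, this contradicts (17). ∎

### A.5. The nonrandomized procedure

**Proof of Proposition 4.** By (2), the pilot loses $o(n)$ observations. Appendices A.2 and A.3 therefore apply to $\hat F$ without change.

Suppose first that the $2k$ bits are independent. Given the number $D$ of unequal pairs, $U$ is uniform on a grid of mesh $2^{-D}$. Its distribution function thus differs from the uniform one by at most
$$\mathbb E\,2^{-D}=\{1-\varpi(1-\varpi)\}^k.$$

For the actual bits, we have $\{\hat p\le x\}=\{U\le\hat F(x)\}$, and $\hat F$ depends only on the $X_t$ with $t\ge(2k+1)m$. For each of the $4^k$ bit patterns, apply the definition of $\alpha_m$ once for each bit. This gives
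$$|\mathbb P[\hat p\le x]-\mathbb E\hat F(x)|\le\{1-\varpi(1-\varpi)\}^k+2k\,4^k\alpha_m\le e^{-cm/\sqrt B}$$
for large $T$. Also $|\mathbb E\hat F(x)-x|\le\delta_T$. The additional term is smaller than every negative power of $T$ in case (a), and at most $e^{-2q}$ in case (b). Both bounds of Theorem 1 are preserved.

Finally, Theorem 2 shows that $\hat F(p^\circ+\epsilon)-\hat F(p^\circ-\epsilon)\to1$ in probability for every $\epsilon>0$. The law of $U$ converges to the uniform law, so $\hat p-p^\circ\to0$ in probability. ∎
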